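\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calP}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Boosting Sensitivity Without Extra False Alarms:\\ A Stein Phenomenon for Screening with Four or More Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new measurement is standardized within its class and compared with an alarm threshold. We show that the average sensitivity of a group of rare classes can be raised without enlarging its false alarm budget. Consider at least four classes with equal sample sizes, an unknown error density whose negative logarithm has curvature between given positive bounds, and upward shifts of bounded size. For small levels, a shrinkage rule is strictly more sensitive than the rule which ranks class-wise residuals, whatever the class means and variances. Both rules have exactly the nominal false alarm rate under every distribution. In the location model, no rank-calibrated rule achieves such an improvement with three classes. For a specified shift and a growing number of classes, strict improvement is compatible with attaining the power of an oracle which knows the error law and the law of the class parameters. This needs a first moment and, if the variances differ, six observations per class. For normal errors with known variances and arbitrary imbalance, we determine all admissible class-wise threshold functions.
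\end{abstract}

\section{Introduction}

In screening and monitoring, a new measurement is judged against a learning sample which is known to be in control. If the population consists of classes, such as risk groups, machines or individual patients, one usually standardizes the measurement within its class and raises an alarm when the result is large. \citet{SRR} and \citet{St25} point out that an overall false alarm constraint leaves room to treat the classes differently, and they use this freedom to favor rare classes. \citet{St25} gives conditions for optimal threshold functions. He also studies their estimation from residuals when the error distribution and the class means and variances are unknown.

In that approach, additional sensitivity is paid for by moving false alarm probability away from other classes. We ask whether such transfers exhaust what is possible. Once the budget of a group of rare classes is fixed, is it optimal to threshold the class-wise standardized measurement?

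The answer is no. The estimated class parameters carry information about whether the new observation is shifted, even if the true parameters are arbitrary and unrelated. Our main results concern a block of $K$ classes with $M$ observations each. The error density is unknown, but the curvature of its negative logarithm lies between given positive bounds. The benchmark is the \emph{residual rule}, which ranks the class-wise residuals of the block.

\begin{enumerate}
\item For $K\ge4$, a James--Stein correction of the residuals strictly increases the sensitivity for all class parameters, all such densities and all upward shifts up to a given size. The false alarm rate remains exactly $\alpha$ under every distribution. This holds for unknown class means if $M\ge2$ and $\alpha\le1/4$, and for unknown means and variances if $3\le M<1/\alpha$ (Theorem~\ref{T:dom}).
\item In the location model, the number four is sharp among rules calibrated as rank tests are (Theorem~\ref{T:adm}).
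\item For a specified shift, there is a rule which improves on the residual rule at every parameter value and attains the oracle power as $K\to\infty$. The oracle knows the error density and the distribution of the class parameters, on which only a first moment condition is imposed. For unknown variances we need $M\ge6$ and sufficiently small $\alpha$ (Theorem~\ref{T:oracle}). The limiting gain in sensitivity can be arbitrarily close to one.
\end{enumerate}

For normal errors with known variances we allow arbitrary class sizes and characterize the admissible class-wise rules (Theorem~\ref{T:normal}). With at least four classes and seven learning observations, there are none.

These results are related to the paradox of \citet{Stein56} and \citet{JS}. We borrow from \citet{Brown66} the idea of expanding the risk under a slowly varying shrinkage term, and from \citet{Brown71} the link between admissibility and recurrence. An inadmissible best invariant test was constructed by \citet{PS}. \citet{Brown90} showed that an estimator can lose admissibility after averaging over an ancillary statistic, a role played here by the class label.

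Shrinkage itself is familiar in screening under random effects models \citep{MU}, and exact calibration by ranks is the principle of conformal prediction \citep{VGS}. The closest work combines the two. \citet{BH} obtain exactly valid prediction regions for small areas which are optimal under a working prior, but whose advantage declines when that prior is inaccurate. In multiple testing, \citet{IR} combine finite-sample error control with asymptotic optimality under an empirical Bayes model. The contribution here is a finite-sample power comparison at \emph{every} parameter value, over a nonparametric family of error laws, together with its critical number of classes and its compatibility with oracle power. We are not aware of an earlier result of this kind.

Section~\ref{S:method} sets up the model and the rules. Section~\ref{S:normal} treats normal errors and explains the number four. Section~\ref{S:nonpar} deals with an unknown error distribution and Section~\ref{S:many} with many classes. An example follows in Section~\ref{S:example}. All proofs are in the appendix.

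\section{Methodology}\label{S:method}

Let $(X_t,Z_t)$, $1\le t\le n$, be the learning sample and $(X_{n+1},Z_{n+1})$ the observation to be screened. The labels $Z_t$ are i.i.d.\ on $\{1,\dots,K\}$ with unknown probabilities $p_k>0$, and
\[
X_t=\mu_{Z_t}+\sigma_{Z_t}U_t .
\]
Under $H_0$ the errors $U_t$ are i.i.d.\ with density $\psi$ and independent of the labels. Under $H_1$ the last error is increased by $\Delta>0$. The \emph{false alarm rate} and the \emph{sensitivity} of a rule are its alarm probabilities under $H_0$ and $H_1$. They include the randomness of the learning sample, and rules may be randomized. We consider two models:
\begin{itemize}
\item[(L)] the $\mu_k$ are unknown and $\sigma_k=1$, so that a common scale is part of $\psi$;
\item[(LS)] the $\mu_k$ and $\sigma_k>0$ are unknown, and $\psi$ has variance one.
\end{itemize}

Let $N=(N_k)$ be the class counts among all $n+1$ observations. A \emph{block} is the set of classes with a common count $M$. When there are many rare classes, the blocks with small $M$ are large. A level may be assigned to each block as any function of $N$, for instance to favor rare classes. Given $N$, the overall false alarm rate and sensitivity are averages of those of the blocks, weighted by their numbers of observations. An improvement within one block is therefore an improvement of the whole procedure.

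Except in Section~\ref{S:normal}, we condition on $N$ and on the new observation falling into a given block, and $K$ denotes the number of classes in that block. List its $\nu=KM$ measurements class by class, in random order within each class, as $X=(X_1,\dots,X_\nu)$. Let $k(i)$ be the class of position $i$. The position of the new observation is uniformly distributed, and under $H_0$ it is independent of $X$.

A rule is a family of measurable functions $\phi_i:\R^\nu\to[0,1]$, where $\phi_i(X)$ is the alarm probability if the new observation has position $i$. It is \emph{rank-calibrated}, or briefly \emph{calibrated}, if
\begin{equation}\label{calib}
\frac1\nu\sum_{i=1}^\nu\phi_i(x)=\alpha\qquad\text{for all }x .
\end{equation}
Such a rule has false alarm rate exactly $\alpha$ whenever the pairs $(X_t,Z_t)$ are i.i.d., whether or not the model holds. Under the model its sensitivity is
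\begin{equation}\label{power}
\Pi(\phi)=E_0\Big[\frac1\nu\sum_{i=1}^\nu\Lambda(U_i)\phi_i(X)\Big],\qquad
\Lambda(u)=\frac{\psi(u-\Delta)}{\psi(u)} .
\end{equation}

\subsection{Proposed decision rules}

Let $\bar X_k$ be the mean of class $k$ and $S_k^2$ its sum of squared deviations, both including the new observation if it belongs to that class. Define residuals $R_i$, class statistics $T_k$ and parameters $\theta_k$ by
\[
\begin{array}{llll}
\text{(L):}& R_i=X_i-\bar X_{k(i)},& T_k=\bar X_k,& \theta_k=\mu_k,\\[3pt]
\text{(LS):}& R_i=(X_i-\bar X_{k(i)})/S_{k(i)},& T_k=\log S_k,& \theta_k=\log\sigma_k .
\end{array}
\]
In both models $R$ and $Y=T-\theta$ are functions of the errors alone.

Draw $r\in\{\lfloor\alpha\nu\rfloor,\lceil\alpha\nu\rceil\}$ with mean $\alpha\nu$, independently of the data. The \emph{residual rule} $\phi^0$ raises an alarm if the new observation has one of the $r$ largest residuals, with ties broken at random. It is the exactly calibrated, blockwise counterpart of the residual quantile thresholds of \citet{St25}.

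For $y\in\R^K$ let $y^\circ=y-\bar y\one$ be the centered vector, and put
\begin{equation}\label{gdef}
g(y)=\frac{\varepsilon\,y^\circ}{\varepsilon^{-2}+|y^\circ|^2},\qquad 0<\varepsilon\le1 .
\end{equation}
The \emph{shrinkage rule} $\phi^S$ is defined like $\phi^0$, but it ranks the scores
\[
R_i+\chi(R_i)\,g_{k(i)}(T).
\]
In model (L) we take $\chi\equiv1$. The scores are then the residuals with respect to the James--Stein type estimator $T-g(T)$ of the class means. In model (LS), $\chi$ is a smooth cutoff with values in $[0,1]$ which confines the correction to an interval of large residuals. Both rules are calibrated.

\section{Optimal threshold functions under normality}\label{S:normal}

In this section we consider the whole sample in model (L) with standard normal $\psi$. Known unequal variances are covered by rescaling. The shift may be $\Delta_k>0$ in class $k$, and sensitivity may be weighted as $\sum_kw_kp_kP_1(\text{alarm}\mid Z_{n+1}=k)$. The $\Delta_k$ and $w_k>0$ are given. By convention, no rule raises an alarm for a class which is absent from the learning sample.

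Put $\mathcal A(N)=\{k:N_k\ge2\}$, and let $\hat\mu_k$ be the learning sample mean of class $k$. If $Z_{n+1}=k\in\mathcal A(N)$, a \emph{class-wise rule} raises an alarm when
\[
\hat U=\sqrt{1-1/N_k}\,(X_{n+1}-\hat\mu_k)>c_k(N),
\]
where the $c_k(N)$ are arbitrary real numbers. This includes the constant, proportional and optimal rules of \citet{St25} with estimated means, whenever their thresholds are finite. A rule is \emph{admissible} if no other rule is at least as good in both criteria for all $(\mu,p)$ and better in one of them for some $(\mu,p)$.

\begin{theorem}\label{T:normal}
In this normal model, put $\delta_k=\Delta_k\sqrt{1-1/N_k}$. A class-wise rule is admissible if and only if, for every count vector $N$,
\begin{itemize}
\item[(i)] $\lambda_k=w_k\exp(\delta_kc_k(N)-\delta_k^2/2)$ is the same for all $k\in\mathcal A(N)$, and
\item[(ii)] $\mathcal A(N)$ has at most three elements.
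\end{itemize}
Otherwise there is a rule with the same false alarm rate and strictly larger sensitivity for all $(\mu,p)$. In particular, no class-wise rule is admissible if $K\ge4$ and $n\ge7$.
\end{theorem}

Condition (i) says that the budget is optimally allocated. If (ii) fails, the improvement is itself a proportional rule. Take four classes from $\mathcal A(N)$, with weights $\pi_k\propto N_k$ summing to one and levels $\alpha_k=1-\Phi(c_k(N))$. Let $d_k=(\Delta_k/N_k)e_k$, where $e_k$ is the $k$th unit vector. This is the displacement of the vector $\bar X$ of the four class means caused by a shifted observation in class $k$. Compare $\hat U$ with the upper normal quantile of level
\begin{equation}\label{prop}
a_k(\bar X)=\alpha_k+b\,\{E_k(\bar X)-1\},\qquad
E_k(x)=\frac{v(x-d_k)}{\sum_j\pi_jv(x-d_j)} .
\end{equation}
For small $b>0$, every positive function $v$ preserves the false alarm rate. Under (i), the sensitivity increases if $v$ is strictly superharmonic for the random walk which takes the step $d_k-d_j$ with probability $\pi_k\pi_j$. With four classes this walk is three-dimensional and transient. With three it is planar and recurrent.

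\section{Nonparametric error distributions}\label{S:nonpar}

\subsection{Preliminaries and assumptions}

Fix $\kappa\ge1$ and $\bar\Delta>0$.

\medskip\noindent
\textbf{Assumption (A1):} The density $\psi=e^{-V}$ has mean zero, variance one in model (LS), and a differentiable $V$ with
\[
\kappa^{-1}\le\frac{V'(u)-V'(u')}{u-u'}\le\kappa\qquad(u\ne u').
\]
The set of these densities is denoted by $\calP$.

\medskip\noindent
\textbf{Assumption (A2):} In model (L), $M\ge2$ and $0<\alpha\le1/4$. In model (LS), $M\ge3$ and $0<\alpha<1/M$.

\medskip
For $\kappa>1$ the family $\calP$ is infinite-dimensional and contains skewed densities. Assumption (A1) is used only to compare sensitivities. The condition $\alpha<1/M$ describes the classes which are too small for a nonrandomized rank test of their own to raise any alarm.

\subsection{Uniform improvement and the critical number of classes}

\begin{theorem}\label{T:dom}
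Assume (A2) and $K\ge4$. There are $\chi$, $\varepsilon$ and $\gamma_K>0$, depending only on $(K,M,\alpha,\kappa,\bar\Delta)$ and with $\chi\equiv1$ in model (L), such that
\begin{equation}\label{gain}
\Pi(\phi^S)-\Pi(\phi^0)\ge\frac{\gamma_K\,\Delta}{1+|\theta^\circ|^2}
\end{equation}
for all $\psi\in\calP$, all $0<\Delta\le\bar\Delta$ and all values of the class parameters.

Moreover, one can take $\gamma_K=K^{-C}$, with $C$ independent of $K$, in model (L). The same holds in model (LS) if $\alpha\le\alpha_0$, for a constant $\alpha_0=\alpha_0(M,\kappa,\bar\Delta)\in(0,1/M)$.
\end{theorem}

The gain occurs even where the benchmark has a classical optimality property. For normal errors in model (L), $\phi^0$ is the most sensitive calibrated rule based on the residuals, because their likelihood ratio for a shift at position $i$ increases with $R_i$. With fewer than four classes, nothing else helps uniformly.

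\begin{theorem}\label{T:adm}
In model (L), assume (A2) and $K\le3$. Let $\psi$ be standard normal and fix $\Delta>0$. If a calibrated rule $\phi$ satisfies $\Pi(\phi)\ge\Pi(\phi^0)$ for all $\mu\in\R^K$, then $\phi=\phi^0$ almost everywhere.
\end{theorem}

\section{Extension to many classes}\label{S:many}

We now determine how much can be gained by a rule which is not allowed to lose anywhere. Fix $\Delta$. For a distribution $G$ of the class parameters, let $F_0^{\psi,G}$ be the law of $(\mu+\sigma U_1,\dots,\mu+\sigma U_M)$, where $(\mu,\sigma)\sim G$ is independent of the errors and $\sigma=1$ in model (L). Let $F_1^{\psi,G}$ be the corresponding law with $U_1+\Delta$ in place of $U_1$. Writing $Ff=\int f\,dF$, define the \emph{oracle power}
\[
\Pi^*(\psi,G)=\sup\{F_1^{\psi,G}f:\ 0\le f\le1,\ F_0^{\psi,G}f\le\alpha\}.
\]

\begin{theorem}\label{T:oracle}
Assume (A2). In model (LS), assume also $M\ge6$ and $\alpha\le\alpha_0(M,\kappa,\Delta)$. There are calibrated rules $\phi^*_K$, $K\ge4$, depending only on $(K,M,\alpha,\kappa,\Delta)$, such that the following holds for every $\psi\in\calP$.
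\begin{itemize}
\item[(i)] $\Pi(\phi_K^*)>\Pi(\phi^0)$ for every $K\ge4$ and all values of the class parameters.
\item[(ii)] If the class parameters are i.i.d.\ with any law $G$ such that $E|\theta_1|<\infty$, then
\[
E_G\,\Pi(\phi_K^*)\to\Pi^*(\psi,G),\qquad K\to\infty .
\]
\item[(iii)] In the setting of (ii), every rule with $G$-averaged false alarm rate at most $\alpha$ satisfies $E_G\Pi(\phi)\le\Pi^*(\psi,G)$, even if it uses $\psi$ and $G$.
\end{itemize}
\end{theorem}

Under these assumptions, exact distribution-free calibration and the guarantee of beating the residual rule have no asymptotic cost.

The results have the following limits. Sensitivity is averaged over the classes of the block, and no gain is claimed for each single class. The constant $\varepsilon$ supplied by the proof is small, and $\phi^*_K$ is constructed to prove attainability, without regard to computation. We do not know whether four classes are necessary in model (LS).

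\section{Example}\label{S:example}

Take model (L) with standard normal errors and $G=N(0,\tau^2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. As $K\to\infty$, the sensitivities of $\phi^0$ and $\phi_K^*$ tend to
\[
\Phi\big(\Delta\sqrt{1-1/M}-z_\alpha\big)
\quad\text{and}\quad
\Phi\bigg(\Delta\Big\{1+\frac{\tau^2}{1+(M-1)\tau^2}\Big\}^{-1/2}-z_\alpha\bigg).
\]
The expression in braces is the variance of a measurement given the others in its class. For $\alpha=0.01$ and $\Delta=3$ the limits are as follows.

\begin{center}
\begin{tabular}{cccccc}\toprule
& Residual rule&\multicolumn{4}{c}{Rule of Theorem~\ref{T:oracle}}\\
$M$& any $\tau$&$\tau=0$&$\tau=0.5$&$\tau=1$&$\tau=2$\\\midrule
2&0.42&0.75&0.66&0.55&0.46\\
3&0.55&0.75&0.67&0.61&0.57\\
6&0.66&0.75&0.70&0.67&0.66\\\bottomrule
\end{tabular}
\end{center}

The rarest classes gain the most. For $M=2$, $\tau=0$ and $\Delta=1.2z_\alpha$, the first limit tends to zero and the second to one as $\alpha\to0$.

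\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{S:normal}}

Both admissibility results rest on the following recurrence lemma.

\begin{lemma}\label{L:rec}
Let $k$ range over at most three indices, and let $d_k\in\R^K$. Let $a_k$ and $b_k\ge0$ be bounded continuous functions on $\R^K$. Suppose that, for a constant $C$ and all $x$,
\[
\sum_ka_k(x)\le0,\qquad \sum_ka_k(x)^2\le C\sum_kb_k(x),\qquad \sum_k(a_k-b_k)(x+d_k)\ge0 .
\]
Then all $b_k$ vanish.
\end{lemma}

\begin{proof}
The case of one index is immediate. Otherwise, subtract one of the $d_k$ from all of them, so that they lie in a two-dimensional subspace. Fix a translate of this subspace and identify it with $\R^2$. For a compactly supported Lipschitz function $f:\R^2\to[0,1]$, put
\[
f_k=f(\cdot-d_k),\qquad f_*=\min_kf_k,\qquad \omega=\max_kf_k-f_*,\qquad b=\sum_kb_k.
\]
Integrate the third hypothesis against $f^2$, and then use the first two and boundedness:
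\[
\int bf_*^2\le\sum_k\int a_k(f_k^2-f_*^2)\le\int\sum_k|a_k|\,(2f_*\omega+\omega^2)
\le\frac12\int bf_*^2+C'\int\omega^2 .
\]
Since $\int(f_j-f_k)^2\le|d_j-d_k|^2\int|\nabla f|^2$, we get $\int bf_*^2\le C''\int|\nabla f|^2$. For $f(x)=\min\{1,(2-\log|x|/\log t)_+\}$, the last integral is $2\pi/\log t$, and $f_*\to1$ as $t\to\infty$. Hence $b=0$ on the translate, which was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:normal}]
Given $N$, the event $Z_{n+1}=k$ has probability $N_k/(n+1)$. Given also this event, $\hat U$ is independent of $\bar X$. Under $H_0$, $\hat U$ is standard normal and the law of $\bar X$ does not depend on $k$. Under $H_1$, they are shifted by $\delta_k$ and $d_k$. At level $a$ the test based on $\hat U$ has power
\[
\rho_k(a)=\Phi(\Phi^{-1}(a)+\delta_k).
\]
We have $w_k\rho_k'(\alpha_k)=\lambda_k$ and $\rho_k''<0$ on $(0,1)$.

\emph{Necessity.} Every $N$ has positive probability, so it suffices to improve the rule for one $N$. If $\lambda_k>\lambda_l$, raise $\alpha_k$ by $t/N_k$ and lower $\alpha_l$ by $t/N_l$, for small $t>0$.

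Suppose instead that four classes have $\lambda_k=\lambda$, and use \eqref{prop}. As $\sum_k\pi_kE_k=1$, the false alarm rate is unchanged. On the interval $0<y\le1/\min_k\pi_k$, which contains all values of $E_k$, we have $\log y\le y-1-c(y-1)^2$ for some $c>0$. Taylor's formula therefore gives, for small $b$,
\[
w_k\{\rho_k(\alpha_k+b(y-1))-\rho_k(\alpha_k)\}\ge\lambda b(y-1)-Cb^2(y-1)^2\ge\lambda b\log y .
\]
Put $Pv(x)=\sum_{k,j}\pi_k\pi_jv(x+d_k-d_j)$. By Jensen's inequality,
\[
\sum_k\pi_kw_k\{\rho_k(a_k(x+d_k))-\rho_k(\alpha_k)\}
\ge\lambda b\sum_k\pi_k\log E_k(x+d_k)\ge\lambda b\log\frac{v(x)}{Pv(x)} .
\]
The gain is a positive multiple of the null expectation of the left side at $x=\bar X$. It remains to find $v$ with $Pv<v$.

The steps are bounded and symmetric, and they span a three-dimensional space. Choose a linear map $H:\R^4\to\R^3$ such that the image $\xi$ of a step has identity covariance. Let $v=u^{-1/4}$ with $u(x)=A+|Hx|^2$. Then, uniformly in $x$,
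\[
\frac{Pv}{v}=E\Big(1+\frac{2\xi^\top Hx+|\xi|^2}{u}\Big)^{-1/4}
=1-\frac3{4u}+\frac{5|Hx|^2}{8u^2}+O(u^{-3/2}),
\]
which is less than one for large $A$.

\emph{Sufficiency.} Let $\phi$ be at least as good for all $(\mu,p)$. Suppose that, for some count vectors, it differs from the class-wise rule with positive probability. This property does not depend on $\mu$. Among these vectors let $N$ be the unique minimizer of $\sum_kN_k(n+2)^k$. Take $p_k\propto t^{(n+2)^k}$, divide both comparisons by the probability of $N$, and let $t\to0$. It follows that $\phi$ is at least as good conditionally on $N$, for all $\mu$.

Let $A_k(\mu)$ be its null alarm probability given $N$ and $Z_{n+1}=k$. This is continuous in $\mu$. The alternative at $\mu$ has likelihood ratio $\exp(\delta_k\hat U-\delta_k^2/2)$ with respect to the null at $\mu+d_k$. By the Neyman--Pearson lemma the conditional power is at most $\rho_k(A_k(\mu+d_k))$. Further, for some $c>0$ and all $a\in[0,1]$,
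\[
w_k\{\rho_k(a)-\rho_k(\alpha_k)\}\le\lambda(a-\alpha_k)-c(a-\alpha_k)^2 .
\]
So Lemma~\ref{L:rec} applies to $a_k=\lambda N_k(A_k-\alpha_k)$ and $b_k=cN_k(A_k-\alpha_k)^2$, $k\in\mathcal A(N)$, and gives $A_k\equiv\alpha_k$. Each conditional power must then equal $\rho_k(\alpha_k)$. By uniqueness of the most powerful test, the two rules agree given $N$, a contradiction.
\end{proof}

\subsection{Proofs of Section~\ref{S:nonpar}}

We first prove Theorem~\ref{T:dom}. Put $m=1-1/M$. Positive constants $c,C$ may depend on $M,\alpha,\kappa,\bar\Delta$ and $\chi$, but not on $K,\psi,\Delta,\varepsilon$ or the class parameters. In model (L), let $I=\R$. In model (LS), let $\chi$ be supported in a compact interval $I\subset(1/\sqrt2,\sqrt m)$. The residuals of a class then form a unit vector, so at most one of them exceeds $1/\sqrt2$. We use three groups of elementary bounds.

\medskip\noindent
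\textbf{(B1)} Integrating (A1) from the mode shows that the mode is bounded and that
\[
ce^{-Cu^2}\le\psi(u),\ \psi(u-\Delta)\le Ce^{-cu^2},\qquad
|\log\Lambda(u)|\le C\Delta(1+|u|),\qquad \Lambda'\ge\Delta\Lambda/\kappa .
\]
The function $\psi(\cdot-\Delta)-\psi$ and its derivative are bounded by $C\Delta$. By the Arzel\`a--Ascoli theorem, $\calP$ is compact under locally uniform convergence of $V$ and $V'$.

\medskip\noindent
\textbf{(B2)} Write the error vector of a class as $a\one+e^y\omega$, where $\omega$ is a unit vector orthogonal to $\one$, called its shape. The density of $(a,y,\omega)$ is a constant multiple of
\begin{equation}\label{polar}
e^{(M-1)y}\prod_{j=1}^M\psi(a+e^y\omega_j).
\end{equation}
By (B1), the density of $\omega$ is bounded above and below, and each moment of $a$, $y$ and $e^y$ given $\omega$ is uniformly bounded. In both models, the density $h$ of a residual is bounded above and below on compact subsets of its open range, which is $\R$ or $(-\sqrt m,\sqrt m)$. The same holds if one error is shifted by $\Delta$.

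\medskip\noindent
\textbf{(B3)} Let $\varrho(y)=\varepsilon^{-2}+|y^\circ|^2$. Differentiating \eqref{gdef} gives $Dg\,\one=0$ and
\[
\tr Dg\ge\frac{(K-3)\varepsilon}\varrho,\qquad |g|\le\frac\varepsilon{\sqrt\varrho},\qquad
\|Dg\|\le\frac\varepsilon\varrho,\qquad\|D^2g\|\le\frac{14\varepsilon}{\varrho^{3/2}} .
\]
Put $\zeta=\varepsilon/\sqrt{\varrho(\theta)}$. Since $\varrho(\theta)\le(1+|y|)^2\varrho(\theta+y)$ and $\varrho^{-1/2}\le\varepsilon$, we obtain
\[
|g(\theta+y)|\le\zeta(1+|y|),\qquad |g(\theta+y)-g(\theta)-Dg(\theta)y|\le7\zeta^2(1+|y|)^5 .
\]

For positions $i,j$ in different classes $k,l$, let $E_z$ denote null expectation when these two classes are conditioned, independently, on $R_i=z$ and $R_j=z$. Let $A_z$ be the event that exactly $r-1$ of the other residuals exceed $z$.

\begin{lemma}\label{L:exp}
Run both rules with a fixed $1\le r<\nu$. If $\varepsilon\le c$, then
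\[
|\Pi(\phi^S)-\Pi(\phi^0)-\Gamma_r\tr Dg(\theta)|\le K^C\Delta\zeta^2,
\]
where
\begin{equation}\label{Gamma}
\Gamma_r=\frac M2\int\chi(z)h(z)^2\,E_z\big[\{\Lambda(U_i)-\Lambda(U_j)\}(Y_k-Y_l)1_{A_z}\big]\,dz .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: both rules are threshold rules.} Fix $i$ in class $k$ and condition on the remaining errors $U_{-i}$. Let $a$ and $s^2$ be the mean and the sum of squared deviations of the other errors of class $k$. The residual $z=R_i$ is a strictly increasing function of $U_i$. In terms of $z$, the error $U_i=u(z)$ and the coordinate $Y_k$ are
\[
\begin{array}{lll}
\text{(L):}&u(z)=a+z/m,&Y_k(z)=a+z/(M-1),\\[3pt]
\text{(LS):}&u(z)=a+ze^{Y_k(z)}/m,&Y_k(z)=\log s-\tfrac12\log(1-z^2/m).
\end{array}
\]
The other coordinates of $Y$ do not depend on $z$. Thus $Y(z)$ is $C$-Lipschitz on $I$. Put $B=1+|U_{-i}|$, and in model (LS) add $|\log s|+\sum_{l\ne k}|Y_l|$ to $B$. All moments of $B$ used below are at most $K^C$, by (B1) and (B2). For $s$, apply (B2) with $M-1$ observations.

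For $j\ne i$, let $z_j$ and $z_j'$ be the values of $z$ at which $i$ overtakes $j$ in the original and the modified ranking. We check that they are well defined. For small $|\gamma|$, the map $x\mapsto x+\gamma\chi(x)$ is increasing, maps $I$ onto itself and fixes its complement.

If $j$ belongs to class $k$, then $z_j'=z_j=u^{-1}(U_j)$. In model (LS) this point is outside $I$, since two residuals of the class are equal there. If $j$ belongs to a class $l\ne k$, then $z_j=R_j$, and $z_j'=z_j$ unless $z_j\in I$. If $z_j\in I$, the difference of the modified scores is
\[
z-z_j+\chi(z)g_k(\theta+Y(z))-\chi(z_j)g_l(\theta+Y(z)).
\]
It has derivative at least $1-C\varepsilon>0$ on $I$ and has the sign of $z-z_j$ outside $I$. Hence it has a unique zero $z_j'\in I$. Since $|z_j'-z_j|\le2$, we have $|Y(z_j')|\le CB$. Now (B3) gives, in all cases and with $l=k(j)$,
\begin{align}
|z_j-z_j'|&\le C\zeta B,\label{move}\\
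z_j-z_j'&=\chi(z_j)(e_k-e_l)^\top\{g(\theta)+Dg(\theta)Y(z_j)\}+O(\zeta^2B^5).\label{move2}
\end{align}

Let $t$ and $t'$ be the $r$th largest of the $z_j$ and of the $z_j'$. Almost surely, the two rules raise an alarm when $z>t$ and when $z>t'$, respectively. Either $t=t'$ or both lie in $I$, and $|t-t'|\le C\zeta B$. Both rules have false alarm rate $r/\nu$. We may therefore replace $\Lambda$ by $\Lambda-1$ in the difference of the sensitivities \eqref{power}, and obtain
\begin{equation}\label{diff}
\Pi(\phi^S)-\Pi(\phi^0)=\frac1\nu\sum_iE\int_{t'}^tJ(z)\,dz,\qquad
J(z)=\{\Lambda(u(z))-1\}\psi(u(z))u'(z).
\end{equation}
By (B1), $|J|+|J'|\le C\Delta B^2$ on $I$.

\emph{Step 2: near ties.} Let $j^*$ be the index with $z_{j^*}=t$. It is almost surely unique if $t\in I$. By \eqref{move}, $t'=z'_{j^*}$ unless two of the $z_j$ lie in $I$ at distance at most $C\zeta B$. For such a pair put $\xi=z_j-z_{j'}$. We claim that
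\begin{equation}\label{tie}
E\big[B^3\,1\{z_j,z_{j'}\in I,\ |\xi|\le C\zeta B\}\big]\le K^C\zeta .
\end{equation}
Bound the indicator of $|\xi|\le C\zeta B$ by $CB^2\min(1,\zeta^2/\xi^2)$, and note that $\int\min(1,\zeta^2/x^2)\,dx=4\zeta$.

In model (LS), $j$ and $j'$ must belong to two distinct classes other than $k$. Given their shapes, $B^5$ has mean at most $K^C$. Also $z_j$ and $z_{j'}$ are independent with densities bounded on $I$. This proves \eqref{tie}.

In model (L), $\xi$ is a linear form in at most $2M$ errors, whose coefficient vector has norm between $1/2$ and $C$. Bound the joint density of these errors by a multiple of a spherical normal density, and integrate out all directions orthogonal to the coefficient vector. The expectation is at most $K^C\int(1+|x|)^5e^{-cx^2}\min(1,\zeta^2/x^2)\,dx$, which again proves \eqref{tie}.

Write $l^*=k(j^*)$. Summing \eqref{tie} over pairs and using \eqref{move2}, we find
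\[
E\int_{t'}^tJ=E\big[J(t)\chi(t)(e_k-e_{l^*})^\top\{g(\theta)+Dg(\theta)Y(t)\}\big]+O(K^C\Delta\zeta^2).
\]

\emph{Step 3: symmetry.} For $l\ne k$, the number $E[J(t)\chi(t)1\{l^*=l\}]$ does not depend on $i$ or $l$. The terms containing $g(\theta)$ therefore cancel in \eqref{diff}. Likewise,
\[
E[J(t)\chi(t)1\{l^*=l\}Y(t)]=x_1e_k+x_2e_l+x_3\one
\]
with numbers $x_1,x_2,x_3$ independent of $i$ and $l$. Since $Dg\,\one=0$, the remaining main term of \eqref{diff} is
\[
\frac{x_1-x_2}K\sum_{k<l}(e_k-e_l)^\top Dg(\theta)(e_k-e_l)=(x_1-x_2)\tr Dg(\theta).
\]
Fix $j$ in class $l$. The conditional density of $R_i$ given $U_{-i}$ is $\psi(u(z))u'(z)$, so that
\begin{align*}
x_1-x_2&=M\,E\big[J(R_j)\chi(R_j)1\{j^*=j\}\{Y_k(R_j)-Y_l\}\big]\\
&=M\int\chi(z)h(z)^2E_z\big[\{\Lambda(U_i)-1\}(Y_k-Y_l)1_{A_z}\big]\,dz .
\end{align*}
Interchanging the two classes and averaging yields \eqref{Gamma}.
\end{proof}

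The next lemma shows that $\Gamma_r$ has the same sign for all $\psi\in\calP$. Let $\mathcal N(z)$ count the residuals above $z$ in $K-2$ classes.

\begin{lemma}\label{L:pos}
In model (L), let $I_0\subset(0,\infty)$ be a compact interval. Then
\begin{equation}\label{pos}
\Gamma_r\ge c\Delta\int_{I_0}P\{\mathcal N(z)=r-1\}\,dz,
\end{equation}
where $c$ may also depend on $I_0$. In model (LS) there is $z_0\in(1/\sqrt2,\sqrt m)$, depending only on $(M,\kappa,\bar\Delta)$, such that \eqref{pos} holds whenever $I\subset(z_0,\sqrt m)$ and $\chi=1$ on $I_0$.
\end{lemma}

\begin{proof}
In model (L), $R_i=R_j$ implies $Y_k-Y_l=U_i-U_j$. As $\Lambda$ is increasing, the integrand in \eqref{Gamma} is nonnegative. Restrict it to the event that $U_i\in[1,2]$, $U_j\in[-1,0]$ and all other residuals of these two classes are negative. By (B1), this event has conditional probability at least $c$ for $z\in I_0$. On it, $\{\Lambda(U_i)-\Lambda(U_j)\}(U_i-U_j)\ge c\Delta$, and $A_z$ reduces to the independent event $\mathcal N(z)=r-1$. This proves \eqref{pos}.

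In model (LS), if $z>1/\sqrt2$, the other residuals of the two classes are automatically below $z$. The expectation in \eqref{Gamma} then equals
\[
2\Cov(\Lambda(U_i),Y_k\mid R_i=z)\,P\{\mathcal N(z)=r-1\}.
\]
It suffices to show that the covariance is at least $c\Delta$ for all $z$ near $\sqrt m$.

If not, there are $z_n\to\sqrt m$, $\psi_n\to\psi\in\calP$ and $\Delta_n\to\Delta\in[0,\bar\Delta]$ along which the covariance divided by $\Delta_n$ has a nonpositive limit superior. The functions $(\Lambda_n-1)/\Delta_n$ are bounded by $Ce^{C|u|}$. They converge locally uniformly to a strictly increasing function $\ell$, which is $V'$ if $\Delta=0$. Shapes with $\omega_i=z_n$ converge uniformly to the shape with $\omega_i=\sqrt m$ and all other coordinates equal. By \eqref{polar} and dominated convergence, the normalized covariance tends to $\Cov(\ell(U),Y)$, where $(U,Y)$ has density proportional to
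\[
e^{(M-1)y}\,\psi(u)\,\psi(u-e^y/\sqrt m)^{M-1}.
\]
Because $\log\psi$ is strictly concave, the conditional densities of $U$ given $Y=y$ have a strictly increasing likelihood ratio. Thus $E[\ell(U)\mid Y=y]$ is strictly increasing, and the covariance is positive. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dom}]
Let $q(\psi)$ be the upper $\alpha$-quantile of a residual. In model (L), a residual has a log-concave density with mean zero, so it is positive with probability at least $1/e$ \citep[Lemma~5.4]{LV}. As $\alpha\le1/4$, (B1) and (B2) give $c\le q(\psi)\le C$. In model (LS), (B2) shows that the $q(\psi)$ lie in a compact subset of $(z_0,\sqrt m)$ if $\alpha\le\alpha_0$, for a suitable $\alpha_0(M,\kappa,\bar\Delta)<1/M$.

In these two cases, choose $I_0$ to contain a fixed neighborhood of all $q(\psi)$. In the remaining case, take any nondegenerate compact interval $I_0\subset(z_0,\sqrt m)$. Choose $\chi$ as in Lemma~\ref{L:pos}. These choices do not depend on $K$.

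Fix $K$. For $r=0$ the two rules coincide. In model (LS) we have $r\le K$, and the rules also coincide for $r=K$, because at most $K$ residuals exceed $z_0$. By (A2), $r$ avoids these values with positive probability.

For the other possible values of $r$, the integral in \eqref{pos} has a positive lower bound over $\calP$. Indeed, with probability at least $c$ a class has exactly $b$ residuals above $I_0$ and the rest below $I_0$. This holds for $0\le b\le M-1$ in model (L) and for $b\in\{0,1\}$ in model (LS). It suffices because $r-1\le KM/4\le(K-2)(M-1)$ in the first model and $r-1\le K-2$ in the second.

Thus $\Gamma_r\ge\beta_K\Delta$ for some $0<\beta_K\le1$. Lemma~\ref{L:exp} and (B3) bound the gain for such $r$ from below by
\[
\frac{\Delta\varepsilon}{\varrho(\theta)}\,(\beta_K-K^C\varepsilon).
\]
Take $\varepsilon=\min\{c,\beta_KK^{-C}/2\}$, use $\varrho(\theta)\le\varepsilon^{-2}(1+|\theta^\circ|^2)$, and average over $r$. This proves \eqref{gain}.

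Finally, suppose that $I_0$ contains a neighborhood of all $q(\psi)$, and let $K\to\infty$. Eventually neither value of $r$ is exceptional. By Hoeffding's inequality over classes, the $(r-1)$th and $r$th largest residuals of $K-2$ classes lie in $I_0$ with probability tending to one, uniformly in $\psi$. The probability that some two residuals in $I_0$ are closer than $K^{-3}$ is $O(1/K)$. So the integral in \eqref{pos} is at least $K^{-3}/2$ for large $K$. We can take $\beta_K=cK^{-3}$, and hence $\gamma_K=K^{-C}$, after enlarging $C$ to cover the finitely many smaller $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:adm}]
For normal errors, $R$ and $T$ are independent. A shift at position $i$ moves $T$ by $d_{k(i)}=(\Delta/M)e_{k(i)}$ and gives $R$ the likelihood ratio $L_i=\exp(\Delta R_i-m\Delta^2/2)$. Let $i^*$ be the position of the $\lceil\alpha\nu\rceil$th largest residual and put $\lambda=L_{i^*}$. With all expectations under $H_0$, define
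\[
D_i(\mu)=E_\mu[\phi_i(X)\mid R]-\phi_i^0(X),
\]
\[
a_k(\mu)=\sum_{i:k(i)=k}E[\lambda D_i(\mu)],\qquad
b_k(\mu)=\sum_{i:k(i)=k}E\big[|L_i-\lambda|\,|D_i(\mu)|\big].
\]
The functions $a_k,b_k$ are bounded, and they are continuous because the law of $T$ is continuous in total variation. By \eqref{calib}, $\sum_iD_i=0$ and hence $\sum_ka_k=0$. We have $D_i\le0$ if $L_i>\lambda$ and $D_i\ge0$ if $L_i<\lambda$. Therefore
\[
\sum_k(a_k-b_k)(\mu+d_k)=\sum_iE[L_iD_i(\mu+d_{k(i)})]=\nu\{\Pi(\phi)-\Pi(\phi^0)\}\ge0 .
\]
For $i\ne j$, the difference $R_i-R_j$ is nondegenerate normal under the measure with density $L_j$. Hence $E[L_j1\{|L_i/L_j-1|\le t\}]\le C't$ for all $t>0$, where $C'$ may depend on $\Delta$. Using $|D_{i^*}|\le\sum_{i\ne i^*}|D_i|$, we obtain
\[
\sum_k|a_k|\le2E\Big[\lambda\sum_{i\ne i^*}|D_i|\Big]\le2\nu^2C't+\frac2t\sum_kb_k .
\]
Minimizing over $t$ verifies the remaining hypothesis of Lemma~\ref{L:rec}. Thus $D_i=0$ almost surely for $i\ne i^*$. There $\phi^0_i\in\{0,1\}$, so $\phi_i=\phi_i^0$ almost everywhere. Calibration gives the same for $i^*$.
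\end{proof}

\subsection{Proofs of Section~\ref{S:many}}

Put $\bar\Delta=\Delta$ and $b_0(\psi)=E[\Lambda(U_1)1\{R_1>q(\psi)\}]$. The identification step in the next lemma uses the classical argument of \citet{Kot}; see also \citet{Pro}.

\begin{lemma}\label{L:id}
Let $M\ge2$ in model (L) or $M\ge6$ in model (LS), and let $\psi_n,\psi\in\calP$. If $F_0^{\psi_n,G_n}\to F_0^{\psi,G}$ weakly, then $F_1^{\psi_n,G_n}\to F_1^{\psi,G}$ weakly and $b_0(\psi_n)\to b_0(\psi)$.
\end{lemma}

\begin{proof}
The identities $\log\sigma=\log|X_1-X_2|-\log|U_1-U_2|$ and $\mu=X_1-\sigma U_1$ show that $(G_n)$ is tight on $\R\times(0,\infty)$. The set $\calP$ is compact, and $F_0$, $F_1$ and $b_0$ depend continuously on $(\psi,G)$. It is therefore enough to show that $F_0$ determines $F_1$ and $b_0$. Since $F_0$ determines $q$ and $b_0=F_1(R_1>q)$, we only need to consider $F_1$. In model (L) it is a translate of $F_0$.

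In model (LS) we use two facts about random variables whose moment generating function is finite near zero.

(a) The joint law of the differences of three i.i.d.\ copies determines their law up to translation. Indeed, the ratio $\eta$ of two candidate characteristic functions satisfies $\eta(s)\eta(t)\eta(-s-t)=1$ near zero. So $\eta(t)=e^{\mathrm ict}$ there for a real $c$, and analyticity extends the identity.

(b) If such a variable $\xi$ has known law and is independent of $(A,B)$, then the law of $(A+\xi,B)$ determines that of $(A,B)$. This holds because the characteristic function of $\xi$ has isolated zeros.

Let $\xi_{ij}=\log|U_i-U_j|$. The differences of $\xi_{12},\xi_{34},\xi_{56}$ are functions of $X$. By (a) and the normalization $Ee^{2\xi_{12}}=2$, the law of $\xi_{12}$ is determined. The pair
\[
\big(\xi_{12}-\xi_{56},\ (U_1-U_2,U_1-U_3)/|U_1-U_2|\big)
\]
is also a function of $X$. By (b), the law of $(U_1-U_2,U_1-U_3)$ is determined. By (a) and $EU_1=0$, so is $\psi$.

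Finally, apply (b) to $(\log|X_1-X_2|,X_3)=(\log\sigma+\xi_{12},\mu+\sigma U_3)$. This determines the law of $(\mu/\sigma+U_3,\sigma)$, and one more application of (b) determines $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:oracle}]
We construct a rule which learns the oracle test and whose possible loss is smaller than every power of $1/K$. The gain from Theorem~\ref{T:dom} then covers that loss.

\emph{Construction.} Consider the continuous, compactly supported functions $f:\R^M\to[0,1]$ which are symmetric in their last $M-1$ arguments. Let $f_1,f_2,\dots$ be uniformly dense among them. Write $f(X;i)$ for $f$ evaluated at $X_i$ and the other measurements of its class. Put $\hat a(f)=\nu^{-1}\sum_if(X;i)$ and $t=K^{-1/4}$, and define
\[
\mathcal C=\Big\{(\psi',G'):\ \psi'\in\calP,\ \max_{j\le K}|\hat a(f_j)-F_0^{\psi',G'}f_j|<t\Big\},
\]
\[
\hat\gamma(f)=\inf_{(\psi',G')\in\mathcal C}\{F_1^{\psi',G'}f-b_0(\psi')\}.
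\]
With $\inf\emptyset=\infty$, this is upper semicontinuous in $(\hat a(f_j))_{j\le K}$ and hence measurable.

Call $f\in\{f_1,\dots,f_K\}$ eligible if $\hat a(f)\le\alpha$ and $\hat\gamma(f)\ge K^{-1/8}$. If $|T^\circ|\le K$ and some $f$ is eligible, take the first eligible $f$ with maximal $\hat\gamma(f)$ and set
\[
\tilde\phi_i=f(X;i)+\{1-f(X;i)\}\frac{\alpha-\hat a(f)}{1-\hat a(f)} .
\]
Otherwise set $\tilde\phi=\phi^0$. This rule is calibrated. For a constant $K_0$ chosen below, let
\[
\phi_K^*=(1-K^{-1})\tilde\phi+K^{-1}\phi^S\quad(K\ge K_0),\qquad \phi_K^*=\phi^S\quad(K<K_0).
\]

\emph{Proof of (i).} Let $H$ be the empirical distribution of the true class parameters. Put $W(\phi)=\nu^{-1}\sum_i\Lambda(U_i)\phi_i(X)$, so that $\Pi(\phi)=E_0W(\phi)$. Let $\mathcal E$ be the event that
\[
(\psi,H)\in\mathcal C,\qquad
\max_{j\le K}\Big|\frac1\nu\sum_i\Lambda(U_i)f_j(X;i)-F_1^{\psi,H}f_j\Big|\le t,\qquad
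|W(\phi^0)-b_0(\psi)|\le Ct .
\]
We claim that, for every $s>0$ and uniformly in all parameters,
\begin{equation}\label{good}
P_0(\mathcal E^c)\le C_sK^{-s}.
\end{equation}
The first two conditions concern $2K$ averages of $K$ independent class contributions, each compared with its expectation. The contributions have uniformly bounded moments of each order. Hence the $2d$th central moment of such an average is $O(K^{-d})$, and a deviation of size $ct$ has probability $O(K^{-d/2})$, for every integer $d$.

Apply the same bound to the fractions of residuals above $q(\psi)\pm t$. By (B2), outside an event of probability $O(K^{-s})$,
\[
1\{R_i>q(\psi)+t\}\le\phi_i^0\le1\{R_i>q(\psi)-t\}\qquad\text{for all }i.
\]
The $\Lambda$-weighted averages of these indicators have expectations $b_0(\psi)+O(t)$, again by (B2), and they concentrate in the same way. This proves \eqref{good}.

If $f$ is selected and $\mathcal E$ occurs, then
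\begin{equation}\label{sel}
W(\tilde\phi)\ge F_1^{\psi,H}f-t\ge b_0(\psi)+\hat\gamma(f)-t .
\end{equation}
For large $K$ it follows that $W(\tilde\phi)\ge W(\phi^0)$ on $\mathcal E$. By the Cauchy--Schwarz inequality,
\[
\Pi(\phi^0)-\Pi(\tilde\phi)\le C\,P_0(\mathcal E^c,\ |T^\circ|\le K)^{1/2}.
\]
If $|\theta^\circ|\le2K$, use \eqref{good}. If $|\theta^\circ|>2K$, the event $|T^\circ|\le K$ forces $|Y|\ge|\theta^\circ|/2$. This has probability at most $C_d(K/|\theta^\circ|^2)^d\le C_d|\theta^\circ|^{-d}$ for every $d$. In both cases,
\[
\Pi(\phi^0)-\Pi(\tilde\phi)\le\frac{C_sK^{-s}}{1+|\theta^\circ|^2}\qquad\text{for every }s>0 .
\]
Together with Theorem~\ref{T:dom}, this gives
\[
\Pi(\phi_K^*)-\Pi(\phi^0)\ge\frac{\Delta K^{-C-1}-C_sK^{-s}}{1+|\theta^\circ|^2},\qquad K\ge K_0.
\]
The right side is positive for $s=C+2$ and sufficiently large $K_0$. For $K<K_0$, Theorem~\ref{T:dom} applies directly.

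\emph{Proof of (iii).} Write $F_0=F_0^{\psi,G}$ and $F_1=F_1^{\psi,G}$. Given the position of the new observation, the measurements of its class have law $F_0$ or $F_1$. The other classes are independent of them and have the same law under both hypotheses. So any rule is a randomized test of $F_0$ against $F_1$.

\emph{Proof of (ii).} Realize an infinite sequence of i.i.d.\ classes under $H_0$ on one probability space. Almost surely, $\mathcal E$ occurs for all large $K$ by \eqref{good}, and $\hat a(f_j)\to F_0f_j$ for every $j$. Moreover, since $E|T_1|<\infty$,
\[
\frac{|T^\circ|^2}{K^2}\le\frac{\max_{k\le K}|T_k|}K\cdot\frac1K\sum_{k\le K}|T_k|\to0\qquad\text{almost surely}.
\]
Fix such an outcome. For any sequence $(\psi_K,G_K)\in\mathcal C$ we have $F_0^{\psi_K,G_K}f_j\to F_0f_j$ for all $j$. These laws are exchangeable, so they converge weakly to $F_0$. Lemma~\ref{L:id} now gives $\hat\gamma(f_j)\to F_1f_j-b_0(\psi)$ for each $j$.

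Let $F_0f_j<\alpha$, so that eventually $\hat a(f_j)\le\alpha$. Either some $f$ with $\hat\gamma(f)\ge\hat\gamma(f_j)$ is selected and \eqref{sel} applies, or $\hat\gamma(f_j)<K^{-1/8}$ and $\tilde\phi=\phi^0$. In both cases
\[
W(\tilde\phi)\ge b_0(\psi)+\hat\gamma(f_j)-2K^{-1/8}
\]
for large $K$. Hence $\liminf_KW(\tilde\phi)\ge F_1f_j$.

The supremum of $F_1f_j$ over these $j$ is $\Pi^*(\psi,G)$. To see this, symmetrize any level $\alpha$ test in its last $M-1$ arguments, multiply it by a constant slightly below one, and approximate it in $L^1(F_0+F_1)$. By Fatou's lemma, $\liminf_KE_G\Pi(\phi_K^*)\ge\Pi^*(\psi,G)$. Part (iii) gives the reverse inequality.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bersson and Hoff(2022)]{BH} Bersson, E. and P. D. Hoff (2022). Optimal conformal prediction for small areas. arXiv:2204.08122.
\bibitem[Brown(1966)]{Brown66} Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.
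\bibitem[Brown(1971)]{Brown71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem[Brown(1990)]{Brown90} Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18, 471--493.
\bibitem[Ignatiadis and Roquain(2026)]{IR} Ignatiadis, N. and E. Roquain (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.
\bibitem[James and Stein(1961)]{JS} James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem[Kotlarski(1967)]{Kot} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
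\bibitem[McIntosh and Urban(2003)]{MU} McIntosh, M. W. and N. Urban (2003). A parametric empirical Bayes method for cancer screening using longitudinal observations of a biomarker. \emph{Biostatistics} 4, 27--40.
\bibitem[Portnoy and Stein(1971)]{PS} Portnoy, S. and C. Stein (1971). Inadmissibility of the best invariant test in three or more dimensions. \emph{Ann. Math. Statist.} 42, 799--801.
\bibitem[Prokhorov(1965)]{Pro} Prokhorov, Yu. V. (1965). On a characterization of a class of probability distributions by distributions of some statistics. \emph{Theory Probab. Appl.} 10.
\bibitem[Stein(1956)]{Stein56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
\bibitem[Steland(2025)]{St25} Steland, A. (2025). Adaptive thresholds for monitoring and screening in imbalanced samples: optimality and boosting sensitivity. arXiv:2510.08035.
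\bibitem[Steland et al.(2024)]{SRR} Steland, A., E. Rafaj{\l}owicz and W. Rafaj{\l}owicz (2024). General adapted-threshold monitoring in discrete environments and rules for imbalanced classes. \emph{Statistica Neerlandica}.
\bibitem[Vovk et al.(2005)]{VGS} Vovk, V., A. Gammerman and G. Shafer (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\end{thebibliography}

\end{document}
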